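# The Sharp Dimension Exponent for Joint Feature Screening of Semi-competing Risks Data with Analytic Survival Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In semi-competing risks data, the terminal event hides part of the joint law of the two event times. Lu et al. (2020) stated that features whose squared distance correlation with the joint survival transform of these times is of order $n^{-\kappa}$ can be screened when $\log p=o(n^{1-2\kappa})$. We show that no procedure achieves this in the stated generality, and we find the attainable range under a smoothness condition. We assume independent censoring, event times truncated at a horizon that follow-up reaches with positive probability, and distance variances bounded away from zero. Suppose that, after unknown monotone changes of time, the conditional joint survival function is bounded and analytic on a product of strips. Then a rank-based procedure has the sure screening property for $\kappa<\alpha$ and $\log p$ up to $n^{1-\kappa/\alpha}$, apart from logarithmic factors. Here $\alpha$ is an explicit ratio of elliptic integrals, which the procedure need not know. A minimax lower bound shows that the exponent is sharp. For frailty models with proportional baselines and bounded hazard multipliers, every exponent below $1-\kappa$ is attained. If the non-terminal event never follows the terminal one and $\kappa<1/2$, the same procedure allows $\log p=o(n^{1-\kappa})$ without analyticity.

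*Keywords:* Analytic continuation; Distance correlation; Feature screening; Minimax lower bound; Semi-competing risks data.

## 1. Introduction

A patient may relapse at time $T_1$ and die at time $T_2$. Death prevents the observation of a later relapse, whereas relapse does not prevent the observation of death. Fine et al. (2001) called such data semi-competing risks data. They identify the joint survival function on the upper wedge $\{t_1\le t_2\}$. On the lower wedge it is not identified without further assumptions, much as in the competing risks problem of Tsiatis (1975).

When the number $p$ of covariates far exceeds the sample size $n$, the analysis usually starts with marginal screening (Fan and Lv, 2008). Model-free versions use distance correlation (Li et al., 2012) or Kolmogorov-type statistics (Mai and Zou, 2013; Liu et al., 2018). For semi-competing risks, procedures were proposed by Peng (2019), Lu et al. (2020), Peng and Xiang (2021) and Liu et al. (2021). The work closest to ours is Lu et al. (2020). Their utility $\omega_k$ is the squared distance correlation between survival transforms of $X_k$ and of $(T_1,T_2)$. Their main theorem asserts sure screening when the active utilities are at least of order $n^{-\kappa}$, with $\kappa<1/2$ and $\log p=o(n^{1-2\kappa})$. The same range is stated in recent work on a single censored time (Chen et al., 2026).

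The utility $\omega_k$ depends on the lower wedge, however. Proposition 1 below shows that a feature can have a fixed positive utility and leave no trace in the data. So the theorem of Lu et al. (2020) cannot hold as stated, for their procedure or for any other. A valid guarantee must either change the target or link the two wedges.

In this paper we keep their utility and their signal condition, and we link the wedges by analyticity in time. No regression form, copula family or baseline hazard is specified. Under the censoring, truncation and non-degeneracy conditions of Section 2, we prove the following.

1. Under the analyticity condition (A3), one procedure attains the dimension exponent $1-\kappa/\alpha$ for $\kappa<\alpha$, without knowing $\alpha$ or the time scales. For $\kappa>0$ this exceeds $1-2\kappa$ exactly when $\alpha>1/2$.
2. No procedure attains a larger exponent, even within frailty models with known baselines and no censoring before the horizon.
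3. Without (A3), and for $\kappa<1/2$, the same procedure attains the exponent $1-\kappa$ in two cases. One is $T_1\le T_2$ almost surely. The other is that the signal condition is placed on the observable quantity that the argument of Lu et al. (2020) actually treats.

Several ingredients come from earlier work. Heckman and Honoré (1989) showed that model structure can identify dependent competing risks, and Abbring and van den Berg (2003) used analyticity of the frailty Laplace transform for this purpose. Power laws for analytic continuation in one variable, with Chebyshev polynomials as extremal functions, appear in Demanet and Townsend (2019) and Grabovsky and Hovsepyan (2020). Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) derive statistical lower bounds from extremal analytic functions. Our contribution is the sharp solution of the two-variable continuation problem posed by the wedge, its realization by survival models, and the resulting screening boundary. To our knowledge these are new.

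Section 2 gives the procedure and the theorems. Section 3 evaluates the exponent in examples, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Joint Screening over Staircase Sets

Fix a horizon $\tau$. The positive event times are truncated there: $T_j$ stands for $T_j\wedge\tau$, so that $T=(T_1,T_2)\in(0,\tau]^2$. Let $\mathbf x=(X_1,\dots,X_p)^T$, and let the censoring time $C$ be independent of $(T,\mathbf x)$. The data are $n$ independent copies of $\mathbf x$ and
$$Y=T_1\wedge T_2\wedge C,\quad \delta_1=I(T_1\le T_2\wedge C),\quad Z=T_2\wedge C,\quad \delta_2=I(T_2\le C).$$
We assume $p>n\ge2$ unless stated otherwise.

Write $S(t_1,t_2\mid\mathbf x)=\Pr(T_1>t_1,T_2>t_2\mid\mathbf x)$, and let $S(t_1,t_2)$ be its unconditional version. The active set $\mathcal A$ consists of the indices of the covariates on which $S(\cdot,\cdot\mid\mathbf x)$ depends, and $q=|\mathcal A|$. Let $S_k$ be the survival function of $X_k$, and put $U_k=S_k(X_k)$ and $V=S(T_1,T_2)$. The utility of Lu et al. (2020) is
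$$\omega_k=\frac{\operatorname{dcov}^2(U_k,V)}{\operatorname{dcov}(U_k,U_k)\operatorname{dcov}(V,V)},\tag{1}$$
where dcov is the distance covariance of Székely et al. (2007). Let $\omega_k^\circ$ denote (1) with $S(Y,Z)$ in place of $V$.

For variables with values in $[0,1]$, double centering of $|s-s'|=\int_0^1\{I(s\le u)-I(s'\le u)\}^2du$ gives
$$\operatorname{dcov}^2(U,V)=4\int_0^1\!\!\int_0^1\operatorname{Cov}^2\{I(U\le u),I(V\le v)\}\,du\,dv.\tag{2}$$

Our procedure does not estimate $\omega_k$. Let $\mathcal B_N$ be the class of staircase sets formed by unions of at most $N$ quadrants $(y,\infty)\times(z,\infty)$. Define
$$\nu_{k,N}=\sup_{u,\;B\in\mathcal B_N}\big|\operatorname{Cov}\{I(X_k>u),\,I((Y,Z)\in B)\}\big|,\tag{3}$$
where $u,y,z$ may equal $-\infty$. Let $\hat\nu_{k,N}$ be (3) computed under the empirical distribution. With $r_N=20\{N\log(n+1)/n\}^{1/2}$, set
$$\hat\nu_k=\max_{1\le N\le n}(\hat\nu_{k,N}-r_N),\qquad \hat{\mathcal A}=\{k:\hat\nu_k>\gamma_n\}.\tag{4}$$
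Any threshold $\gamma_n\ge6(\log p/n)^{1/2}$ is allowed, and equality is the default. The statistic depends only on ranks and needs no estimate of the censoring distribution.

### 2.2. Theoretical Properties

Write $\mathbb S_h=\{z\in\mathbb C:|\operatorname{Im}z|<h\}$. The constants in the following assumptions do not depend on $n$ or $p$.

**(A1)** $\Pr(C\ge\tau)\ge\eta>0$.

**(A2)** For some $c_1,\sigma>0$ and $\kappa\ge0$, every $k\in\mathcal A$ has $\omega_k\ge2c_1n^{-\kappa}$, and the denominator in (1) is at least $\sigma$.

**(A3)** There are constants $h>0$, $b\in(0,1)$, $M\ge1$ and continuous nondecreasing maps $H_1,H_2$ of $[0,\tau]$ onto $[0,1]$ such that
$$S(t_1,t_2\mid\mathbf x)=\Phi_{\mathbf x}\{H_1(t_1),H_2(t_2)\},\qquad 0\le t_1,t_2<\tau,$$
where $\Phi_{\mathbf x}$ is holomorphic on $\mathbb S_h^2$, measurable in $\mathbf x$, and $E\sup_{\mathbb S_h^2}|\Phi_{\mathbf x}|\le M$. Moreover, $H_1(t_0)\ge b$ and $H_2(t_0)\le1-b$ for some $t_0$.

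Assumption (A1) follows from the first assumption of Lu et al. (2020). Assumption (A2) is their signal condition, with the non-degeneracy of the denominator made explicit. Assumption (A3) is additional. Its last clause says that the non-terminal time scale has advanced before the terminal one is exhausted. When $H_1=H_2$, this clause holds with $b=1/2$.

We first show that some additional assumption is necessary.

**Proposition 1.** *For every $p\ge2$ there are laws $P_1,\dots,P_p$ that induce the same law of the observed data, such that $P_k$ has $\mathcal A=\{k\}$ and satisfies (A1) and (A2) with $\kappa=0$. The constants do not depend on $p$. Before truncation, the event times have infinitely differentiable conditional densities on $(0,4)^2$, and the laws satisfy the assumptions of Lu et al. (2020). Consequently, no estimator of $\omega_1$ is consistent under both $P_1$ and $P_2$, and every selection rule $\tilde{\mathcal A}$ satisfies*
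$$\min_kP_k\big(k\in\tilde{\mathcal A},\,|\tilde{\mathcal A}|\le d\big)\le d/p\qquad\text{for all } n,d.$$

This contradicts Theorem 1 of Lu et al. (2020). The error is in their inequality (A.7). The oracle statistic there is built from $S(Y_i,Z_i)$, so it estimates $\omega_k^\circ$ and not $\omega_k$.

Under (A3), the rate is governed by
$$\alpha=\frac{\int_0^{\varphi}(1-\mu\sin^2\vartheta)^{-1/2}d\vartheta}{\int_0^{\pi/2}(1-\mu\sin^2\vartheta)^{-1/2}d\vartheta}\in(0,1),\qquad \mu=e^{-\pi b/h},\quad \sin^2\varphi=e^{-\pi(1-b)/h},\tag{5}$$
with $\varphi\in(0,\pi/2)$.

**Theorem 1.** *(Sure Screening Property) For every law of the data and every $t>0$,*
$$\Pr\Big(\max_{k\le p}\max_{N\le n}\{|\hat\nu_{k,N}-\nu_{k,N}|-r_N\}>t\Big)\le p\exp(-2nt^2/9).$$
*Suppose further that one of the following holds.*

*(a) Assumptions (A1)–(A3) hold with $\kappa<\alpha$. Put $K_n=n^{1-\kappa/\alpha}(1+\kappa\log n)^{-8/\alpha}$.*

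*(b) Assumptions (A1) and (A2) hold with $\kappa<1/2$, and $T_1\le T_2$ almost surely. Put $K_n=n^{1-\kappa}$.*

*(c) Assumption (A2) holds with $\kappa<1/2$ for $\omega_k^\circ$ and its denominator. Put $K_n=n^{1-\kappa}$.*

*Then there are $d_1,d_2,n_0>0$, depending only on the constants in the assumptions, such that for $n\ge n_0$ and $n\gamma_n^2\le d_1K_n$,*
$$\Pr(\mathcal A\subseteq\hat{\mathcal A})\ge1-q\exp(-d_2K_n).$$

With the default threshold, sure screening therefore holds whenever $\log p=o(K_n)$. Case (a) is the main result. Case (b) applies when $T_1$ is the time to the first of the two events, as with progression-free survival. Case (c) extends the range $n^{1-2\kappa}$ for the quantity that Lu et al. (2020) actually estimate.

The proof of (a) uses (A2) only through a lower bound of order $n^{-\kappa/2}$ on
$$\Delta_k=\sup_{u,\;B\text{ Borel}}|\operatorname{Cov}\{I(X_k>u),I(T\in B)\}|,$$
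which vanishes only when $X_k$ and $T$ are independent. Case (a) thus also covers dependence that the scalar summary $V$ misses.

**Corollary 1.** *(False Discovery Control) For every law of the data,*
$$\Pr\Big(|\hat{\mathcal A}|\le4\gamma_n^{-2}\sum_{k=1}^p\nu_{k,n}^2\Big)\ge1-p\exp(-n\gamma_n^2/18)\ge1-1/p.$$

The next result uses the independence conditions of Theorem 2 of Lu et al. (2020).

**Theorem 2.** *(Exact Selection) Under the conditions of the second part of Theorem 1, suppose that $T$ and $\mathbf x_{\mathcal A^c}$ are independent given $\mathbf x_{\mathcal A}$, and that $\mathbf x_{\mathcal A}$ and $\mathbf x_{\mathcal A^c}$ are independent. Then*
$$\Pr(\hat{\mathcal A}=\mathcal A)\ge1-q\exp(-d_2K_n)-p\exp(-2n\gamma_n^2/9).$$
*On this event every active feature ranks above every inactive one.*

The lower bound already holds for frailty models. These are the laws for which
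$$\Pr(T_1>t_1,T_2>t_2\mid\mathbf x,W_1,W_2)=\exp\{-W_1\Lambda_1(t_1)-W_2\Lambda_2(t_2)\},\qquad 0\le t_1,t_2<\tau.\tag{6}$$
Here $\Lambda_1,\Lambda_2$ are continuous nondecreasing maps of $[0,\tau]$ onto $[0,1]$. The multipliers $W_1,W_2\ge0$ may have any joint law with $\mathbf x$.

**Theorem 3.** *(Sharpness) Fix $h>0$, $b\in(0,1)$, $M>1$, $\kappa>0$ and $c_1>0$. There are $\sigma,d_3,n_0>0$ such that, for $n\ge n_0$ and every $p$, there are frailty models $P_1,\dots,P_p$ with the following properties. They have the same baselines, independent uniform covariates and $C=\tau$. The law $P_k$ has $\mathcal A=\{k\}$ and satisfies (A1)–(A3) with the given constants. For every selection rule $\tilde{\mathcal A}$ and every $d$,*
$$\min_kP_k\big(k\in\tilde{\mathcal A},\,|\tilde{\mathcal A}|\le d\big)\le(d/p)^{1/2}\exp\{d_3n^{1-\kappa/\alpha}(\log n)^{8/\alpha}\}.$$
*If $b=1/2$, then $\Lambda_1=\Lambda_2$.*

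Suppose that $\log p\asymp n^\xi$ with $\xi>0$. If $\xi<1-\kappa/\alpha$, procedure (4) recovers the active feature exactly in these models, with probability tending to one. If $\xi>1-\kappa/\alpha$, every rule that keeps at most $\sqrt p$ features loses it, in the worst case, with probability tending to one.

## 3. Examples and Numerical Values

**Example 1.** Suppose that (6) holds and $Ee^{a(W_1+W_2)}\le M$ for some $a>0$. Put $\ell=\log(1+1/a)$ and
$$H_j=\frac{\log(1+\Lambda_j/a)}{\ell},\qquad \Phi_{\mathbf x}(z_1,z_2)=E\Big[\exp\Big\{-a\sum_{j=1}^2W_j(e^{\ell z_j}-1)\Big\}\,\Big|\,\mathbf x\Big].\tag{7}$$
Since $\operatorname{Re}e^{\ell z}>0$ on $\mathbb S_{\pi/(2\ell)}$, the representation in (A3) holds with $h=\pi/(2\ell)$. The frailty distribution and the covariate effects are otherwise arbitrary.

Proportional baselines are equal under our normalization. Then $b=1/2$ and $\mu=\sin^2\varphi=a/(1+a)$. Table 1 lists values of (5) in this case.

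*Table 1: The exponent for proportional baselines, to two decimals.*

| $a$ | $1/3$ | $1$ | $(1+\sqrt5)/2$ | $3$ | $7+4\sqrt3$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\alpha$ | 0.31 | 0.45 | 0.50 | 0.56 | 0.68 | $\to1$ |
| $1-\kappa/\alpha$ at $\kappa=1/4$ | 0.20 | 0.44 | 0.50 | 0.56 | 0.63 | $\to0.75$ |

By the half-period formula for the Jacobi sine, the numerator of (5) is half the denominator when $\sin^2\varphi=(1+\sqrt{1-\mu})^{-1}$. Hence $\alpha>1/2$ if and only if $a>(1+\sqrt5)/2$. For $0<\kappa<1/2$, the exponent $1-2\kappa$ is exceeded above this value of $a$ and is unattainable below it.

As $a\to\infty$, the denominator of (5) diverges. Its excess over the numerator is at most $(\pi/2-\varphi)/\sqrt{1-\mu}$, which stays bounded, so $\alpha\to1$. Bounded multipliers allow every $a$. For them, under (A1) and (A2) with $\kappa<1$, Theorem 1 covers $\log p=O(n^\xi)$ for every $\xi<1-\kappa$. In the other direction, $\alpha\le2\varphi/\pi\to0$ as $a\to0$, so polynomially weak signals cannot be screened uniformly over all frailty models.

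**Example 2.** Suppose that $S(\cdot,\cdot\mid\mathbf x)$ extends from $[0,\tau)^2$ to a uniformly bounded holomorphic function on a fixed complex neighborhood of $[0,\tau]^2$. Choose an elliptical domain $D$ with foci $0$ and $\tau$ such that $D^2$ lies in that neighborhood. Map $D$ conformally onto a horizontal strip by a map $H$ that is real and increasing on the real axis, with $H(0)=0$ and $H(\tau)=1$. Then (A3) holds with $H_1=H_2=H$ and $b=1/2$.

This covers the Clayton model
$$S(t_1,t_2\mid\mathbf x)=\{e^{\theta w_1(\mathbf x)t_1}+e^{\theta w_2(\mathbf x)t_2}-1\}^{-1/\theta}$$
for $\theta>0$ and arbitrary bounded positive functions $w_1,w_2$. Simulation Examples 3 and 6 of Lu et al. (2020) have this form, with $w_j\le e$.

## 4. Summary and Discussion

Sure screening for the joint law of semi-competing event times is impossible without a link between the two wedges. Under (A1)–(A3), the best dimension exponent is $1-\kappa/\alpha$, and procedure (4) attains it adaptively.

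The upper and lower bounds differ by powers of $\log n$. We do not claim sharpness in cases (b) and (c) of Theorem 1. Assumption (A3) cannot be verified from the data, and we have not established it for unbounded linear predictors. The results also require independent censoring and a marginal signal. The constants in (4) are conservative, and we have not studied finite-sample performance.

## Appendix: Lemmas and Proofs of the Theorems

The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on the fixed constants in the statement being proved. The Chebyshev polynomial of degree $m$ is $\mathcal T_m$.

**Lemma 1.** *For each $k$ and $t>0$, with probability at least $1-\exp(-2nt^2/9)$,*
$$|\hat\nu_{k,N}-\nu_{k,N}|\le r_N+t\quad\text{for all }N\le n.$$
*In particular, if $\nu_{k,N}>2r_N+\gamma_n+t$ for some $N\le n$, then $\Pr(k\notin\hat{\mathcal A})\le\exp(-2nt^2/9)$.*

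*Proof.* Let $D_N$ be the largest difference between the empirical and true probabilities of the events $\{X_k>u,\,(Y,Z)\in B\}$, $B\in\mathcal B_N$. This class includes both marginal events in (3), so $|\hat\nu_{k,N}-\nu_{k,N}|\le3D_N$.

The class picks out at most $(n+1)^{2N+1}$ subsets of $n$ points. Symmetrization and the sub-Gaussian maximal inequality (Boucheron et al., 2013) give
$$ED_N\le2\big[2\log\{2(n+1)^{2N+1}\}/n\big]^{1/2}\le\tfrac{17}{3}\{N\log(n+1)/n\}^{1/2}.$$
The bounded differences inequality states that $\Pr(D_N>ED_N+s)\le e^{-2ns^2}$. Taking $s=\{N\log(n+1)/n\}^{1/2}+t/3$ gives
$$\Pr(3D_N>r_N+t)\le(n+1)^{-2N}e^{-2nt^2/9}.$$
Sum over $N$. The last assertion follows from (4). □

**Lemma 2.** *For a random vector $R$ in $\mathbb R^2$, let $\nu_N(R)$ be (3) with $R$ in place of $(Y,Z)$. Then*
$$\operatorname{dcov}\{U_k,S(R)\}\le2\nu_N(R)+2N^{-1/2}.$$
*If (A1) holds and $T_1\le T_2$ almost surely, then $\nu_N(T)\le2\nu_{k,N}/\eta$.*

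*Proof.* Partition the line into the intervals
$$I_i=\{y:\max(1,\lceil N\Pr(T_1\le y)\rceil)=i\},\qquad i=1,\dots,N.$$
For $y\in I_i$, put $S^{(N)}(y,z)=\sup_{y'\in I_i}S(y',z)$. This function is nonincreasing in each argument, and $0\le S^{(N)}-S\le1/N$.

Each set $\{S^{(N)}\le v\}$ is a union of at most $N$ products of upper half-lines. Its indicator is therefore a pointwise limit of indicators of members of $\mathcal B_N$. Similarly, $\{U_k\le u\}$ is the event that $X_k$ lies in an upper half-line. Minkowski's inequality in (2) gives
$$\operatorname{dcov}\{U_k,S(R)\}\le2\nu_N(R)+2\Big[\int_0^1\Pr\{S(R)\le v<S^{(N)}(R)\}^2dv\Big]^{1/2}.$$
The integral is at most $E\{S^{(N)}(R)-S(R)\}\le1/N$, which proves the first claim.

For the second, let $B\in\mathcal B_N$ have corners $(y_i,z_i)$. Since $T_1\le T_2\le\tau$, we may replace $z_i$ by $y_i\vee z_i$ and delete corners with $z_i\ge\tau$, without changing $\{T\in B\}$. After deleting redundant corners, we have
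$$y_1>\dots>y_J,\qquad z_1<\dots<z_J<\tau,\qquad y_i\le z_i.$$
Now $B$ is the disjoint union of the sets $B_i=(y_i,y_{i-1}]\times(z_i,\infty)$, with $y_0=\infty$, and
$$\{(Y,Z)\in B_i\}=\{T\in B_i,\ C>z_i\}.$$
By independence of $C$,
$$\operatorname{Cov}\{I(X_k>u),I(T\in B)\}=\sum_{i=1}^J\frac{\operatorname{Cov}\{I(X_k>u),I((Y,Z)\in B_i)\}}{\Pr(C>z_i)}.$$
The partial sums of the numerators are at most $\nu_{k,N}$ in absolute value, because $B_1\cup\dots\cup B_j\in\mathcal B_N$. The weights $1/\Pr(C>z_i)$ are nondecreasing and lie in $[1,1/\eta]$. Summation by parts gives the bound. □

**Lemma 3.** *The number $\alpha$ in (5) is the harmonic measure of $[0,b]$ in $\mathbb S_h\setminus[0,b]$ at the point $1$. Consequently, if $g$ is holomorphic on $\mathbb S_h$, with $|g|\le M$ there and $|g|\le\epsilon M$ on $[0,b]$, then $|g(1)|\le\epsilon^\alpha M$.*

*Proof.* The map $w=e^{\pi z/h}$ sends the upper half of the strip onto the upper half-plane. It sends the slit to $[1,1/\mu]$ and the upper edge to the negative axis. The Schwarz–Christoffel map with derivative $\{w(w-1)(w-1/\mu)\}^{-1/2}$ then sends the half-plane onto a rectangle, in which these two boundary pieces are opposite sides.

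Take the linear function that equals one on the first side and zero on the second. Its normal derivative vanishes on the other two sides. After pulling it back to the strip and reflecting it evenly, we obtain the harmonic measure. Its value at $z=1$ is
$$\int_{e^{\pi/h}}^\infty\frac{dw}{\sqrt{w(w-1)(w-1/\mu)}}\bigg/\int_{1/\mu}^\infty\frac{dw}{\sqrt{w(w-1)(w-1/\mu)}}.$$
The substitution $w=1/(\mu\sin^2\vartheta)$ gives (5).

The last assertion is trivial for $\epsilon\ge1$. For $\epsilon<1$ it is the two-constants theorem (Ransford, 1995, Section 4.3) applied to $\log|g|$. □

**Lemma 4.** *Under (A1) and (A3), if $\nu_{k,1}\le\varepsilon$ with $\varepsilon\in(0,1/2]$, then $\Delta_k\lesssim\varepsilon^\alpha\log^4(1/\varepsilon)$.*

*Proof.* Fix $u$. Put $\xi=I(X_k>u)-\Pr(X_k>u)$ and $\Psi=E(\xi\Phi_{\mathbf x})$. Then $\Psi$ is holomorphic on $\mathbb S_h^2$, and $|\Psi|\le M$.

*Step 1: the observed region.* For $0\le t_1\le t_2<\tau$,
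$$E\{\xi I(Y>t_1,Z>t_2)\}=\Pr(C>t_2)\,\Psi\{H_1(t_1),H_2(t_2)\}.$$
Let $t_1\le t_0\le t_2$ vary. By (A1), (A3) and continuity, $|\Psi|\le\varepsilon/\eta$ on $[0,b]\times[1-b,1]$.

*Step 2: the whole square.* For $(z_1,z_2)\in[0,1]^2$, define
$$g(w)=\Psi\{wz_1,\;1-w(1-z_2)\}.$$
This function is holomorphic on $\mathbb S_h$ and bounded by $M$. For $w\in[0,b]$, the argument of $\Psi$ lies in the rectangle of Step 1. Lemma 3 gives
$$|\Psi(z_1,z_2)|=|g(1)|\le M(\varepsilon/\eta)^\alpha.$$

*Step 3: arbitrary sets.* Expand $\Psi=\sum_{i,j\ge0}c_{ij}\mathcal T_i(2z_1-1)\mathcal T_j(2z_2-1)$. The strip contains a closed Bernstein ellipse of $[0,1]$ with some parameter $\varrho=\varrho(h)>1$. The integral formula for the coefficients, on the square and on the ellipses, gives
$$|c_{ij}|\le4M\min\{(\varepsilon/\eta)^\alpha,\ \varrho^{-i-j}\}.$$

For $l=1,2$, the function $t\mapsto\mathcal T_i\{2H_l(t)-1\}I(t<\tau)$ is the tail function of a signed measure $\Gamma_{li}$ on $(0,\tau]$. Since $H_l$ is monotone, this measure has total variation at most $2i+1$. The series $\sum c_{ij}\Gamma_{1i}\otimes\Gamma_{2j}$ therefore converges in total variation. It agrees with the signed measure $B\mapsto E\{\xi I(T\in B)\}$ on all sets $(t_1,\tau]\times(t_2,\tau]$, so the two measures are equal. For every integer $m\geq 1$,
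$$\sup_B|E\{\xi I(T\in B)\}|\le\sum_{i,j}(2i+1)(2j+1)|c_{ij}|\lesssim m^4\varepsilon^\alpha+\varrho^{-m/2},$$
where we have split the sum according to whether $\max(i,j)\le m$. Take $m=\lceil2\log(1/\varepsilon)/\log\varrho\rceil$. The bound is uniform in $u$. □

The next lemma shows that Step 2 loses nothing in the exponent. Given $h$, choose $a>0$ so that $\ell=\log(1+1/a)$ equals $\pi/(2h)$. Put
$$A=\sqrt{a(a+1)},\qquad \zeta(s)=\frac{s+a-A}{s+a+A},\qquad \beta_z=\tanh\{\ell(z-1/2)/2\}.$$
The map $z\mapsto\beta_z$ is conformal from $\mathbb S_h$ onto the unit disc $\mathbb D$. It satisfies $\beta_{1-z}=-\beta_z$ and $\zeta\{a(e^{\ell z}-1)\}=\beta_z$. In particular, $\zeta$ maps $[0,1]$ increasingly onto $[-\beta_1,\beta_1]$. Let
$$\Omega=\{s\in[0,1]^2:\zeta(s_1)-\zeta(s_2)\le2\beta_b\}.$$

**Lemma 5.** *There are $\rho\in(0,1)$ and $c_2>0$, depending only on $h$ and $b$, with the following property. For every sufficiently large integer $m$, put $a_m=a+c_2/m$. There is a real function $f$ on $[0,\infty)^2$ with $|f(w)|\lesssim e^{-a_m(w_1+w_2)}$ whose Laplace transform $F$ satisfies*

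*(i) $F(0,s_2)=F(s_1,1)=0$ for $s_1,s_2\in[0,1]$;*

*(ii) $F(1,0)\gtrsim\rho^{\alpha m}$;*

*(iii) $|\partial_2F|+|\partial_1\partial_2F|\lesssim m^4\rho^m$ on $\Omega$.*

*Proof.* *Step 1: one variable.* Let $\phi$ map $\mathbb D\setminus[-\beta_1,\beta_b]$ conformally onto an annulus $\{\rho<|w|<1\}$, with the slit corresponding to the inner circle and $\phi(\beta_1)>0$. By uniqueness, $\phi$ commutes with complex conjugation, and so it is positive on $(\beta_b,1)$. The harmonic measure of the slit is $\log|\phi|/\log\rho$. Lemma 3 thus gives $\phi(\beta_1)=\rho^\alpha$.

The imaginary part of $J=(\phi/\rho+\rho/\phi)/2$ tends to zero at every point of $(-1,1)$. By Schwarz reflection, $J$ extends holomorphically to $\mathbb D$, and it maps the slit into $[-1,1]$. Define $R_m=\rho^m\mathcal T_m(J)$. Off the slit,
$$R_m=(\phi^m+\rho^{2m}\phi^{-m})/2.$$
Hence $|R_m|\le1$ on $\mathbb D$, and $R_m\ge\phi^m/2$ on $(\beta_b,1)$. On $[-1,1]$ we have $|\mathcal T_m^{(j)}|\le m^{2j}$. Therefore $R_m$ and its first two derivatives are $\lesssim m^4\rho^m$ in absolute value on the slit.

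*Step 2: two variables.* Put
$$\psi(s)=\Big(1-\frac1m\Big)\frac{\zeta(s_1)-\zeta(s_2)}2-\frac{\beta_1}m,\qquad F(s)=\frac{s_1(1-s_2)\,R_m\{\psi(s)\}}{(s_1+a+2)^3(s_2+a+2)^3}.$$
Property (i) is immediate. On $\Omega$, the point $\psi(s)$ is a convex combination of two points of the slit, which gives (iii). Also $\psi(1,0)=\beta_1-2\beta_1/m$, which exceeds $\beta_b$ for large $m$. Since $\log\phi$ is smooth near $\beta_1$,
$$F(1,0)\gtrsim\phi(\beta_1-2\beta_1/m)^m\gtrsim\rho^{\alpha m},$$
which is (ii).

*Step 3: inversion.* If $0<d<A$ and $\operatorname{Re}s\ge-a-d$, then $|\zeta(s)|\le(A+d)/(A-d)$. Choose $c_2<\min(1,A)$ so small that, with $d=c_2/m$, this bound is at most $1+(1-\beta_1)/m$ for all $m$. On $\{\operatorname{Re}s_1,\operatorname{Re}s_2\ge-a_m\}$ we then have
$$|\psi(s)|\le1-(1-\beta_1)/m^2<1.$$
So $F$ is holomorphic near this set, and on it $|F(s)|\lesssim(1+|s_1|)^{-2}(1+|s_2|)^{-2}$. Define
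$$f(w)=(2\pi i)^{-2}\iint_{\operatorname{Re}s_1=\operatorname{Re}s_2=-a_m}F(s)e^{s_1w_1+s_2w_2}\,ds_1ds_2.$$
The stated bound on $f$ follows. The function is real because $F(\bar s)=\overline{F(s)}$. Moving a contour to the right shows that it vanishes when $w_1<0$ or $w_2<0$. Shifting both contours and applying Fourier inversion shows that its Laplace transform is $F$ on $\{\operatorname{Re}s_1,\operatorname{Re}s_2>-a_m\}$. □

**Proof of Proposition 1.** Take $\tau=3$, $C$ uniform on $(0,4)$, and independent covariates uniform on $(-1,1)$. Let $g$ be a nonzero infinitely differentiable function supported in $(0,1)$, with $0\le g\le1$. Under $P_k$, give the untruncated times the conditional density
$$\tfrac1{16}\big[1+\operatorname{sign}(X_k)\,g(t_2)\{g(t_1-1)-g(t_1-2)\}\big],\qquad(t_1,t_2)\in(0,4)^2.$$
The perturbation is supported where $t_1>t_2$, and it integrates to zero in $t_1$ for each $t_2$. When $T_1>T_2$, the data do not involve $T_1$. The law of the data is therefore the same for all $k$.

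Unconditionally, the untruncated times are independent and uniform on $(0,4)$. The censoring assumptions here and in Lu et al. (2020) hold with $\eta=1/32$. Since $S$ is strictly decreasing in $t_1$ on $(0,3)^2$,
$$\operatorname{Cov}\{\operatorname{sign}(X_k),V\}=\tfrac1{16}\iint g(s)g(t)\{S(s+1,t)-S(s+2,t)\}\,ds\,dt>0.$$
Thus $\omega_k$ and its denominator are positive constants under $P_k$, while $\omega_j=0$ for $j\ne k$. This holds with or without truncation, and it rules out consistent estimation of $\omega_1$. Finally, under the common law of the data, the probabilities of the events $\{k\in\tilde{\mathcal A},\,|\tilde{\mathcal A}|\le d\}$ sum to at most $d$. □

**Proof of Theorem 1.** The first assertion is Lemma 1 with a union bound.

*Case (a).* Put $L_n=1+\kappa\log n$ and
$$\varepsilon=c(K_n/n)^{1/2}=c\,n^{-\kappa/(2\alpha)}L_n^{-4/\alpha},\qquad 0<c\le1/2.$$
Then $\log(1/\varepsilon)\le\{\log(1/c)+5/\alpha\}L_n$. Let $k\in\mathcal A$. By (2) and (A2), $\omega_k\le4\Delta_k^2/\sigma$. If $\nu_{k,1}\le\varepsilon$, Lemma 4 would give
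$$\omega_k\lesssim c^{2\alpha}\{\log(1/c)+5/\alpha\}^8n^{-\kappa}.$$
For a sufficiently small fixed $c$, this contradicts (A2). Hence $\nu_{k,1}>\varepsilon$.

Since $p>n$, we have $2r_1\le7\gamma_n$. With $d_1=c^2/256$, it follows that $2r_1+\gamma_n\le\varepsilon/2$. Lemma 1 with $t=\varepsilon/2$ gives $\Pr(k\notin\hat{\mathcal A})\le\exp(-c^2K_n/18)$. Sum over $k\in\mathcal A$.

*Cases (b) and (c).* Put $\delta=(2c_1\sigma n^{-\kappa})^{1/2}$ and $N=\lceil16/\delta^2\rceil$. Take $R=T$ in case (b). In case (c), take $R=(Y,Z)$ and read $\eta$ as one. For $k\in\mathcal A$, the signal condition gives $\operatorname{dcov}\{U_k,S(R)\}\ge\delta$. Lemma 2 then gives $\nu_{k,N}\ge\eta\delta/8$.

Because $\kappa<1/2$,
$$r_N/\delta\lesssim n^{\kappa-1/2}\{\log(n+1)\}^{1/2}\to0.$$
For large $n$ we thus have $N\le n$ and $2r_N<\eta\delta/32$. For small $d_1$, also $\gamma_n\le\eta\delta/32$. Apply Lemma 1 with $t=\eta\delta/16$ and sum over $k\in\mathcal A$. □

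**Proof of Corollary 1.** Apply the first part of Theorem 1 with $t=\gamma_n/2$. Outside the exceptional event, every $k\in\hat{\mathcal A}$ has $\nu_{k,n}\ge\hat\nu_k-\gamma_n/2>\gamma_n/2$. At most $4\gamma_n^{-2}\sum_k\nu_{k,n}^2$ indices have this property. The last inequality follows from $n\gamma_n^2\ge36\log p$. □

**Proof of Theorem 2.** The two conditions make $\mathbf x_{\mathcal A^c}$ independent of $T$, and hence of $(Y,Z)$. So $\nu_{k,N}=0$ for all $k\notin\mathcal A$ and all $N$. Lemma 1 with $t=\gamma_n$ bounds the probability of selecting such a feature by $\exp(-2n\gamma_n^2/9)$. Combine this with Theorem 1. □

**Proof of Theorem 3.** We use Lemma 5, with $m$ to be chosen in Step 4.

*Step 1: the models.* Let $[\,\cdot\,]$ denote projection onto $[-\beta_1,\beta_1]$. Define the baselines by
$$\zeta\{\Lambda_1(t)\}=[y(t)+\beta_b],\qquad \zeta\{\Lambda_2(t)\}=[y(t)-\beta_b],\qquad y(t)=(\beta_1+|\beta_b|)(2t/\tau-1).$$
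They are Lipschitz nondecreasing maps onto $[0,1]$, and they coincide when $b=1/2$. The time scales in (7) satisfy $H_1(\tau/2)=b$ and $H_2(\tau/2)=1-b$.

Choose $w_0>0$ with $e^{2aw_0}=(1+M)/2$. Let $Q$ be the mixture of a point mass at $(w_0,w_0)$ and the product of two exponential laws of rate $a_m$. Give the second component weight $c_3/m^2\le1/2$. For a small fixed $c_3>0$,
$$\int e^{a(w_1+w_2)}dQ\le\frac{1+M}2+\frac{c_3a_m^2}{c_2^2}\le M.$$
Let $\lambda=c_4/m^2$. By Lemma 5, for a small fixed $c_4>0$, the function $\lambda|f|$ is dominated by the density of the continuous part of $Q$. Also $\int f=F(0,0)=0$.

Take independent covariates uniform on $(-1,1)$, and $C=\tau$. Under $P_k$, generate $T$ from (6), giving $(W_1,W_2)$ the conditional law
$$Q(dw)+\operatorname{sign}(X_k)\lambda f(w)\,dw.$$
Under a reference law $P_0$, use $Q$ instead. In every case the marginal law of $(W_1,W_2)$ is $Q$. Example 1 shows that (A3) holds, and (A1) holds with $\eta=1$.

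*Step 2: the signal.* Put $v_0=e^{-2w_0}/2$, so that $\Pr(T_1=T_2=\tau)\ge v_0$. Let $G=\{T_1<\tau,T_2<\tau\}$. Then $V\ge v_0$ on $G$, and $V=0$ off $G$. By Lemma 5(i),
$$P_k(G\mid\mathbf x)=P_0(G)-\operatorname{sign}(X_k)\lambda F(1,0).$$
For $0<u<1$ and $0<v<v_0$, it follows that
$$|\operatorname{Cov}\{I(U_k\le u),I(V\le v)\}|=\lambda F(1,0)\min(u,1-u).$$
By (2), $\operatorname{dcov}^2(U_k,V)\ge v_0\lambda^2F(1,0)^2/3$, and the denominator of (1) is at most $1/4$. Lemma 5(ii) therefore gives
$$\omega_k\ge c_5m^{-4}\rho^{2\alpha m}\tag{A.1}$$
for a fixed $c_5>0$. In particular, $\mathcal A=\{k\}$.

The denominator is also bounded below. Indeed, (2) gives $\operatorname{dcov}^2(U_k,U_k)=2/45$ and
$$\operatorname{dcov}(V,V)\ge2v_0P_0(G)\{1-P_0(G)\},\qquad \tfrac12(1-e^{-w_0})^2\le P_0(G)\le1-v_0.$$
This supplies a constant $\sigma>0$ that does not depend on $m$.

*Step 3: the observed likelihood.* Let $L_0$ be the Laplace transform of $Q$. Under $P_k$, the conditional Laplace transform of the multipliers is $L=L_0+\operatorname{sign}(X_k)\lambda F$. Ties before $\tau$ have probability zero. Given $\mathbf x$, the law of the observed outcome has four parts:

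| Outcome | Density or mass |
|---|---|
| $T_1=t_1<T_2=t_2<\tau$ | $\Lambda_1'(t_1)\Lambda_2'(t_2)\,\partial_1\partial_2L\{\Lambda_1(t_1),\Lambda_2(t_2)\}$ |
| $T_2=t<T_1$ | $-\Lambda_2'(t)\,\partial_2L\{\Lambda_1(t),\Lambda_2(t)\}$ |
| $T_1=t<T_2=\tau$ | $-\Lambda_1'(t)\,\partial_1L\{\Lambda_1(t),1\}$ |
| $T_1=T_2=\tau$ | $L(1,1)$ |

In the last two rows, $F$ contributes nothing, by Lemma 5(i).

In the first row, wherever the product of the derivatives is positive, neither projection is active. The argument then lies in $\Omega$, because $y(t_1)\le y(t_2)$.

In the second row, wherever $\Lambda_2'(t)>0$, there are two possibilities. If $\Lambda_1(t)=0$, then $\partial_2F=0$. Otherwise $\zeta\{\Lambda_1(t)\}\le y(t)+\beta_b$, and the argument again lies in $\Omega$.

The point mass in $Q$ gives $\partial_1\partial_2L_0\ge w_0^2v_0$ and $-\partial_2L_0\ge w_0v_0$ on $[0,1]^2$. By Lemma 5(iii), the likelihood ratio $\mathcal L_k$ of one observation under $P_k$ relative to $P_0$ satisfies
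$$|\mathcal L_k-1|\lesssim\lambda m^4\rho^m\lesssim m^2\rho^m.$$
For the whole sample, the second moment of the likelihood ratio under $P_0$ is therefore at most $\exp(c_6nm^4\rho^{2m})$, for a fixed $c_6$.

*Step 4: conclusion.* Let $m$ be the largest integer for which the right side of (A.1) is at least $2c_1n^{-\kappa}$. For large $n$, this integer is large enough for Lemma 5, it satisfies $m\lesssim\log n$, and (A2) holds. Maximality gives $\rho^{2\alpha m}\lesssim m^4n^{-\kappa}$. Hence
$$nm^4\rho^{2m}\lesssim n^{1-\kappa/\alpha}(\log n)^{4+4/\alpha}\le n^{1-\kappa/\alpha}(\log n)^{8/\alpha}.$$

Let $E_k=\{k\in\tilde{\mathcal A},\,|\tilde{\mathcal A}|\le d\}$. Since $\sum_kP_0(E_k)\le d$, some $k$ has $P_0(E_k)\le d/p$. For this $k$, the Cauchy–Schwarz inequality gives
$$P_k(E_k)\le(d/p)^{1/2}\exp(c_6nm^4\rho^{2m}/2)\le(d/p)^{1/2}\exp\{d_3n^{1-\kappa/\alpha}(\log n)^{8/\alpha}\}.\qquad\square$$
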